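\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\stackrel{\mathtt{d}}{\longrightarrow}}

\begin{document}

\title{Limit Theorems for Controlled Sequential Monte Carlo by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled sequential Monte Carlo learns its proposal distributions through a backward sequence of least squares regressions. Heng, Bishop, Deligiannidis and Doucet proved a central limit theorem for the learned policy by propagating consistency and asymptotic normality from one regression to the next, under global smoothness assumptions. We give a shorter proof based on the fact that each regression response is a convex function of the previously fitted coefficients. Convexity yields a deterministic bound on the linearization error of the whole backward pass, and the theorem follows from a single passage to the limit. The smoothness assumptions are replaced by a local integrability condition which the original hypotheses imply. This condition also holds in a Gaussian example with quadratic basis functions, where those hypotheses fail.
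\end{abstract}
\textbf{\small Keywords}{\small: Particle methods, approximate dynamic programming, central limit theorem, convexity, iterated random functions.}

\section{Introduction}

The accuracy of a sequential Monte Carlo (SMC) method depends heavily on its proposal distributions. The controlled SMC method of Heng, Bishop, Deligiannidis and Doucet \cite{HBDD}, which builds on \cite{RZ,GJL} among others, improves these distributions by twisting them with a sequence of functions called a policy. The policy is learned by approximate dynamic programming (ADP): one runs a particle system and then fits one regression per time step, starting from the terminal time. The main limit theorem of \cite{HBDD} states that the learned policy is consistent for an idealized policy and asymptotically normal as the number of particles grows. It appears there as Theorem 1 and, in precise form, as Proposition 5 and Theorem 3.

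The difficulty is that the response in each regression depends non-linearly on coefficients estimated from the same particles. The proof in \cite{HBDD}, which is the only one we know of, handles this with two interleaved backward inductions. The first establishes consistency from an assumed modulus of continuity. The second establishes normality from Taylor's theorem and an assumed Lipschitz bound on the gradient, tracking the stochastic order of several error terms at each time. Related algorithms have been analysed by backward induction in optimal stopping \cite{CLP}, and through Glivenko--Cantelli and Donsker properties of the stacked estimating equations in fitted Q-evaluation \cite{ZZNW}. Both of these works concern independent trajectories.

This article simplifies the proof in two ways. Firstly, the response is the logarithm of a Laplace transform, and is therefore convex in the coefficients. Its linearization error on an $\ell^1$-ball is thus controlled by the values at the finitely many vertices of the ball. This one inequality does the work of both smoothness assumptions. Secondly, we treat all the regressions together, for a fixed realization of the particles. They form a triangular fixed point equation, whose solution is reached by finitely many iterations inside a small ball. No preliminary consistency result is needed, and no probabilistic statement is carried from one time step to the next. Consistency and normality are then read off from the same bound, using the law of large numbers for finitely many fixed functions.

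Both steps adapt known ideas. The use of convexity to obtain uniform control from pointwise information is developed in \cite{Pollard,HP}; there the convex function is the criterion being minimized, whereas here it is the response. Fixed point arguments for estimating equations appear in \cite{YJ,Kuchibhotla}, and our Proposition \ref{prop:finite} is closest in form to \cite[Theorem 2.2]{Kuchibhotla}. That result controls the Jacobian throughout a ball in order to obtain a contraction, which triangularity makes unnecessary here. The linearized system and the final use of the delta method are those of \cite{HBDD}. None of the results of these papers is used in our proofs.

Section \ref{sec:setup} describes the algorithm. Sections \ref{sec:learning} and \ref{sec:limit} state the deterministic bound and the central limit theorem. For completeness, Section \ref{sec:iterated} covers the other theorem of \cite{HBDD}, on repeated policy refinement, by a short classical argument. Section \ref{sec:application} treats an example. Proofs are collected in the appendices.

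\section{Controlled sequential Monte Carlo}\label{sec:setup}

\subsection{Notation}

We write $[n:m]=\{n,\ldots,m\}$, and $\nu(f)$ for the integral of $f$ under $\nu$, taken entrywise for vectors and matrices. Throughout, $|\cdot|$ is the $\ell^1$-norm of a vector or the induced operator norm of a matrix, and $e_1,\ldots,e_p$ is the standard basis of $\R^p$. Vectors in $\R^{(T+1)p}$, and matrices acting on them, are divided into blocks of size $p$ indexed by $[0:T]$.

Given a measurable space $\mathsf{X}$, set $\mathsf{E}_0=\mathsf{X}$ and $\mathsf{E}_t=\mathsf{X}^2$ for $t\in[1:T]$. For a Markov kernel $M$ on $\mathsf{X}$, let $M(f)(x)=\int f(x,y)M(x,\mathrm{d}y)$. A function on $\mathsf{X}$ is regarded as a function on $\mathsf{X}^2$ through the last coordinate.

\subsection{Feynman--Kac models}

The current policy $\psi$ is fixed, except in Section \ref{sec:iterated}, so we drop the superscript $\psi$ used in \cite{HBDD}. The policy enters only through its twisted Feynman--Kac model. This consists of an initial distribution $\mu$, Markov kernels $(M_t)_{t\in[1:T]}$ and measurable potentials $G_t:\mathsf{E}_t\to(0,\infty)$, $t\in[0:T]$. It defines probability measures on the spaces $\mathsf{E}_t$ by
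\begin{equation}\label{eq:flow}
\nu_0=\mu,\qquad \nu_t(f)=\frac{\nu_{t-1}(G_{t-1}M_t(f))}{\nu_{t-1}(G_{t-1})},\quad t\in[1:T],
\end{equation}
the normalizing constants being finite.

The SMC method starts from $N$ independent draws from $\mu$, with empirical measure $\nu_0^N$. At time $t\geq1$, it resamples $N$ parents according to the weights $G_{t-1}$ and independently draws a child of each from $M_t$. The empirical measure of these $N$ parent--child pairs is denoted by $\nu_t^N$.

\subsection{Approximate dynamic programming}

Let $\Phi_t:\mathsf{E}_t\to\R^p$ be measurable vectors of basis functions. For $b\in\R^p$, define the functions $h_t(b):\mathsf{E}_t\to(-\infty,\infty]$ by
\[
h_t(b)=\log G_t+\log M_{t+1}\big(\exp(-\Phi_{t+1}^\top b)\big),\quad t\in[0:T-1],\qquad h_T(b)=\log G_T.
\]
For $t=T,\ldots,0$, the ADP algorithm regresses $-h_t(\beta_{t+1}^N)$ on $\Phi_t$. That is, it obtains $\beta_t^N$ from the normal equations
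\begin{equation}\label{eq:normal}
\nu_t^N\big(\Phi_t\{\Phi_t^\top\beta_t^N+h_t(\beta_{t+1}^N)\}\big)=0.
\end{equation}
We say that ADP is well defined if at each step the Gram matrix $\nu_t^N(\Phi_t\Phi_t^\top)$ is invertible and the responses are finite. Otherwise $\beta^N=(\beta_t^N)_{t\in[0:T]}$ may be assigned any value. The idealized coefficients $\beta=(\beta_t)_{t\in[0:T]}$ solve the same equations with $\nu_t$ in place of $\nu_t^N$. By convention, blocks with index $T+1$ are zero. The learned and idealized policies are
\[
\hat\phi_t=\exp(-\Phi_t^\top\beta_t^N),\qquad\tilde\phi_t=\exp(-\Phi_t^\top\beta_t),\qquad t\in[0:T].
\]

\section{Analysis}

\subsection{Policy learning}\label{sec:learning}

The two results of this section are deterministic. The first bounds the error made in linearizing the response.

\begin{prop}\label{prop:convex}
Suppose that, for some $\eps_0>0$ and each $t\in[0:T]$:

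\textbf{[B1]} $\Phi_t\in L^2(\nu_t)$ and $A_t:=\nu_t(\Phi_t\Phi_t^\top)$ is invertible;

\textbf{[B2]} if $|b-\beta_{t+1}|\leq\eps_0$, then $h_t(b)$ is finite on $\mathsf{E}_t$ and $\nu_t(|\Phi_t|\,|h_t(b)|)<\infty$.

\noindent Then the gradient $g_t:=\nabla_bh_t(\beta_{t+1})$ exists at every point of $\mathsf{E}_t$ and $\nu_t(|\Phi_t|\,|g_t|)<\infty$. For $0<\eps\leq\eps_0$, the functions
\[
r_t(v):=h_t(\beta_{t+1}+v)-h_t(\beta_{t+1})-g_t^\top v,\qquad
w_t^\eps:=\eps^{-1}\max_{j\in[1:p],\,\pm}r_t(\pm\eps e_j)
\]
satisfy
\begin{equation}\label{eq:vertex}
0\leq r_t(v)\leq|v|\,w_t^\eps\quad\text{whenever }|v|\leq\eps.
\end{equation}
Moreover, $\nu_t(|\Phi_t|w_t^\eps)$ is finite and tends to zero as $\eps\to0$.
\end{prop}

The assumptions are to be read backwards in time: B1 and B2 at time $t$ ensure that $\beta_t$ exists, which gives meaning to B2 at time $t-1$.

We next linearize (\ref{eq:normal}) at $\beta$. Define
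\[
\Lambda_t=A_t^{-1}\Phi_t,\qquad
\xi_t=-\Lambda_t\{\Phi_t^\top\beta_t+h_t(\beta_{t+1})\},\qquad
S^N=\big(\nu_t^N(\xi_t)\big)_{t\in[0:T]}.
\]
The definition of $\beta$ says that $\nu_t(\xi_t)=0$. Let $J^N$ be the block upper triangular matrix with blocks
\[
J^N_{t,t}=\nu_t^N(\Lambda_t\Phi_t^\top),\qquad J^N_{t,t+1}=\nu_t^N(\Lambda_tg_t^\top),
\]
and zeros elsewhere. When $J^N$ is invertible, set
\[
z^N=(J^N)^{-1}S^N,\qquad
\kappa_\eps^N=|(J^N)^{-1}|\max_{t\in[0:T]}\nu_t^N(|\Lambda_t|w_t^\eps).
\]

\begin{prop}\label{prop:finite}
Assume B1--B2 and let $0<\eps\leq\eps_0$. For any realization of the particles such that $J^N$ is invertible, $2|z^N|\leq\eps$ and $\kappa_\eps^N\leq1/2$, ADP is well defined and
\begin{equation}\label{eq:finite}
|\beta^N-\beta-z^N|\leq2\kappa_\eps^N|z^N|.
\end{equation}
\end{prop}

The quantities $z^N$ and $\kappa_\eps^N$ are built from finitely many averages of non-random functions. In particular, they do not involve the estimated coefficients.

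\subsection{Limit theorems}\label{sec:limit}

Define $J$ in the same way as $J^N$, with $\nu_t$ in place of $\nu_t^N$. Its diagonal blocks are identity matrices, and $J_{t,t+1}=-E_t$ with $E_t:=-A_t^{-1}\nu_t(\Phi_tg_t^\top)$. Hence $U:=J^{-1}$ exists and is block upper triangular, with identity matrices on the diagonal and $U_{s,t}=E_s\cdots E_{t-1}$ for $s<t$.

\begin{thm}\label{thm:clt}
Assume B1--B2 and that:

\textbf{[B3]} $\nu_t^N(f)\to\nu_t(f)$ in probability for all $t\in[0:T]$ and $f\in L^1(\nu_t)$.

\noindent Then, as $N\to\infty$, ADP is well defined with probability tending to one, and
\begin{equation}\label{eq:expansion}
\Pr\big(|\beta^N-\beta-US^N|\leq\delta|S^N|\big)\to1\quad\text{for every }\delta>0.
\end{equation}
In particular, $\beta^N\to\beta$ and $\hat\phi(x)\to\tilde\phi(x)$ in probability for every $x\in\mathsf{E}_0\times\cdots\times\mathsf{E}_T=\mathsf{X}^{2T+1}$. Suppose also that:

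\textbf{[B4]} $\sqrt N\,S^N\dto\mathcal{N}(0,\Gamma)$ for some covariance matrix $\Gamma$.

\noindent Then, for every $x\in\mathsf{X}^{2T+1}$,
\begin{equation}\label{eq:clt}
\sqrt N(\beta^N-\beta)\dto\mathcal{N}(0,U\Gamma U^\top),\qquad
\sqrt N\big(\hat\phi(x)-\tilde\phi(x)\big)\dto\mathcal{N}(0,\Omega(x)),
\end{equation}
where
\begin{equation}\label{eq:omega}
\Omega_{s,t}=\tilde\phi_s\tilde\phi_t\,\Phi_s^\top\bigg(\sum_{k=s}^T\sum_{\ell=t}^TU_{s,k}\Gamma_{k,\ell}(U_{t,\ell})^\top\bigg)\Phi_t,\qquad s,t\in[0:T].
\end{equation}
\end{thm}

This contains Theorems 1 and 3 and Proposition 5 of \cite{HBDD}.\footnote{Blocks are indexed by $[1:T+1]$ in \cite{HBDD}. The factor $(U_{\ell,t})^\top$ in the covariance formula printed there should be read as the $(\ell,t)$ block of $U^\top$, in agreement with (\ref{eq:omega}).} To see this, we compare our hypotheses with Assumptions A7--A11 of that paper.
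\begin{itemize}
\item B1 is A7 together with the standing square integrability of the basis functions.
\item B2 follows from A8 and A9. Indeed, A8 gives $\nu_t(|\Phi_t|\,|h_t(\beta_{t+1})|)<\infty$. For $t<T$, A9 gives $|h_t(b)-h_t(b')|\leq C_t\,\delta_t(\|b-b'\|)$ for all $b,b'\in\R^p$, where $C_t$ and $\delta_t$ are finite functions and $\nu_t(C_t|\Phi_t|)<\infty$. Take $b'=0$ to obtain finiteness of $h_t(b)$, and $b'=\beta_{t+1}$ to obtain integrability.
\item B3 is the weak form of the law of large numbers that \cite{HBDD} takes from \cite{DelMoral} as a standing property of the particle system.
\item B4 is the central limit theorem assumed in A11, since $\nu_t(\xi_t)=0$.
\end{itemize}
Assumption A10, which asks for a globally Lipschitz gradient with an integrable Lipschitz constant, is not needed. Nor is the requirement in A9 that $\delta_t$ vanish at the origin.

Although B3 is standard (see \cite{DelMoral,DM} for such results), we include the usual truncation proof for the common resampling schemes.

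\begin{prop}\label{prop:lln}
Suppose that at each resampling step, conditionally on the past, the $N$ parents are chosen independently and the expected number of children of each particle is $N$ times its normalized weight. Then B3 holds. This covers multinomial, residual and stratified resampling.
\end{prop}

\subsection{Iterated approximate dynamic programming}\label{sec:iterated}

Controlled SMC repeatedly replaces the current policy $\psi$ by $\psi\cdot\hat\phi$. As in \cite[Section 5.3]{HBDD}, we take the policies to form a complete separable metric space $(\Psi,\rho)$ and write the update as a jointly measurable map $(V,\psi)\mapsto F_V^N(\psi)$, where $V$ collects the random inputs of one SMC run. Independent copies of $V$ generate a Markov chain $(\psi^{(I)})_{I\geq0}$ from a given policy $\psi^{(0)}$. Let $\pi^{(I)}$ be the law of $\psi^{(I)}$, let $F(\psi)=\psi\cdot\tilde\phi$ be the idealized update, and set $\Delta(\varphi)=\E[\rho(F_V^N(\varphi),\varphi)]$.

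\begin{thm}\label{thm:iterated}
Suppose that:

\textbf{[B5]} $\Delta(\varphi_0)<\infty$ for some $\varphi_0\in\Psi$;

\textbf{[B6]} for some $\alpha\in(0,1)$, $\E[\rho(F_V^N(\varphi),F_V^N(\varphi'))]\leq\alpha\rho(\varphi,\varphi')$ for all $\varphi,\varphi'\in\Psi$.

\noindent Then $\Delta$ is finite, the chain has a unique invariant distribution $\pi$, and for all $I\geq0$ and $\varphi\in\Psi$,
\begin{equation}\label{eq:iterated}
\varrho(\pi^{(I)},\pi)\leq\bigg(\frac{\Delta(\psi^{(0)})}{1-\alpha}\bigg)^{1/2}\alpha^{I/2},\qquad
\E_\pi[\rho(\psi,\varphi)]\leq\frac{\Delta(\varphi)}{1-\alpha},
\end{equation}
where $\varrho$ is the Prohorov metric. In particular, if $F(\varphi^*)=\varphi^*$ and $\rho(F_V^N(\varphi^*),F(\varphi^*))\leq N^{-1/2}\mathcal{E}^N$ for a random variable $\mathcal{E}^N$, then $\E_\pi[\rho(\psi,\varphi^*)]\leq N^{-1/2}\E[\mathcal{E}^N]/(1-\alpha)$.
\end{thm}

This contains \cite[Theorem 2]{HBDD}: Assumption A4 there is B5, A5 implies B6, and A6 supplies $\mathcal{E}^N$. We claim no novelty for the proof, which is the backward iteration of \cite{Letac,DF} with first moments as in \cite{WS}. The second bound in (\ref{eq:iterated}) is also known from \cite{Ollivier}. The saving over \cite{HBDD} is that both bounds come from one estimate, without appeal to the theorems of \cite{DF}.

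\section{Application to the neuroscience model}\label{sec:application}

Consider the first iteration of controlled SMC for the model of \cite[Sections 2.3 and 4.4]{HBDD}. Given $\lambda\in\R$, $\sigma^2>0$ and observations $y_t\in[0:m]$, this corresponds to $\mathsf{X}=\R$ and
\[
\mu=\mathcal{N}(0,1),\qquad M_t(x,\cdot)=\mathcal{N}(\lambda x,\sigma^2),\qquad
G_t(x)=\binom{m}{y_t}\frac{e^{y_tx}}{(1+e^x)^m},
\]
with basis functions $\Phi_t(x)=(x^2,x,1)^\top$. Let $a$ denote the first coordinate of $b\in\R^3$, and let $t<T$. If $1+2a\sigma^2>0$, a Gaussian integration gives
\begin{equation}\label{eq:gaussian}
-h_t(b)(x)=-\log G_t(x)+\frac{\lambda^2a}{1+2a\sigma^2}\,x^2+(\text{an affine function of }x).
\end{equation}
Otherwise $h_t(b)=\infty$. Assumptions A9 and A10 of \cite{HBDD} concern every $b\in\R^3$, so as stated they fail in this example. The local condition B2 does hold.

\begin{prop}\label{prop:example}
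For any parameters and observations, this model satisfies B1 and B2.
\end{prop}

Thus, for the resampling schemes of Proposition \ref{prop:lln}, consistency and the expansion (\ref{eq:expansion}) hold without further assumptions, and (\ref{eq:clt}) holds under B4.

\appendix

\section{Proofs of Section \ref{sec:learning}}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
For $t=T$ we have $g_T=0$ and $r_T=0$, so let $t<T$. At each point of $\mathsf{E}_t$, the map $b\mapsto h_t(b)$ is a constant plus the logarithm of a Laplace transform. It is convex by H\"older's inequality. The transform is finite in a neighbourhood of $\beta_{t+1}$, so it can be differentiated there under the integral sign, giving $g_t=-M_{t+1}(\tilde\phi_{t+1}\Phi_{t+1})/M_{t+1}(\tilde\phi_{t+1})$. Hence $r_t$ is convex and non-negative, with $r_t(0)=0$.

If $|v|\leq\eps$, then $v$ is a convex combination of the points $\operatorname{sign}(v_j)\eps e_j$, with weights $|v_j|/\eps$, and of the origin. This proves (\ref{eq:vertex}).

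Non-negativity of $r_t$ gives $\pm\eps_0\,g_t^\top e_j\leq h_t(\beta_{t+1}\pm\eps_0e_j)-h_t(\beta_{t+1})$. By B2, $|\Phi_t|\,|g_t|$ is therefore $\nu_t$-integrable, and hence so is $|\Phi_t|w_t^{\eps_0}$. Finally, $w_t^\eps\leq w_t^{\eps_0}$ by (\ref{eq:vertex}), and $w_t^\eps\to0$ pointwise by differentiability. Dominated convergence gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For $u\in\R^{(T+1)p}$ with $|u|\leq\eps$, let $R(u)$ be the vector with blocks $\nu_t^N(\Lambda_tr_t(u_{t+1}))$. Multiplying (\ref{eq:normal}) by $A_t^{-1}$ shows that $\beta+u$ solves the normal equations if and only if $J^Nu+R(u)=S^N$, that is,
\[
u=H(u):=z^N-(J^N)^{-1}R(u).
\]
By (\ref{eq:vertex}),
\begin{equation}\label{eq:H}
|H(u)-z^N|\leq\kappa_\eps^N|u|,
\end{equation}
so $H$ maps the ball $\{|u|\leq2|z^N|\}$ into itself.

Since $(J^N)^{-1}$ is block upper triangular, block $t$ of $H(u)$ depends only on $u_{t+1},\ldots,u_T$. When $H$ is iterated from $0$, the last $k$ blocks therefore stop changing after $k$ steps. Thus $u=H^{T+1}(0)$ is a fixed point of $H$ in the ball.

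The diagonal blocks of $J^N$ are invertible, and hence so are the empirical Gram matrices. The normal equations therefore determine $\beta_T^N,\ldots,\beta_0^N$ uniquely in turn, and $\beta^N=\beta+u$, the responses being finite by B2. Applying (\ref{eq:H}) to this $u$ gives (\ref{eq:finite}).
\end{proof}

\section{Proofs of Section \ref{sec:limit}}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Fix $\delta>0$. By Proposition \ref{prop:convex}, we can choose $\eps\in(0,\eps_0]$ so that $\kappa_\eps:=|U|\max_t\nu_t(|\Lambda_t|w_t^\eps)$ satisfies $\kappa_\eps<1/2$ and $2\kappa_\eps|U|<\delta$. By B3 and continuity of matrix inversion, $J^N$ is invertible with probability tending to one, and
\[
(J^N)^{-1}\to U,\qquad S^N\to0,\qquad\kappa_\eps^N\to\kappa_\eps
\]
in probability. Hence Proposition \ref{prop:finite} applies with probability tending to one, and gives
\[
|\beta^N-\beta-US^N|\leq\big\{2\kappa_\eps^N|(J^N)^{-1}|+|(J^N)^{-1}-U|\big\}\,|S^N|.
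\]
The factor in braces converges in probability to $2\kappa_\eps|U|<\delta$. This proves (\ref{eq:expansion}), and consistency follows because $S^N\to0$.

Under B4, $\sqrt N\,S^N$ is tight, so (\ref{eq:expansion}) and Slutsky's lemma give the first limit in (\ref{eq:clt}). The gradient of $b\mapsto\exp(-\Phi_t^\top b)$ at $\beta_t$ is $-\tilde\phi_t\Phi_t$. The delta method then gives the second limit, with $\Omega_{s,t}=\tilde\phi_s\tilde\phi_t\Phi_s^\top(U\Gamma U^\top)_{s,t}\Phi_t$, which is (\ref{eq:omega}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lln}]
It suffices to consider $\nu_t$-integrable $f:\mathsf{E}_t\to[0,\infty]$. We use induction on $t$, the case $t=0$ being the ordinary law of large numbers. Let $\mathcal{F}$ be the history just before the parents of generation $t$ are selected. By the induction hypothesis and (\ref{eq:flow}),
\[
\bar\nu^N(f):=\E[\nu_t^N(f)\mid\mathcal{F}]=\frac{\nu_{t-1}^N(G_{t-1}M_t(f))}{\nu_{t-1}^N(G_{t-1})}\to\nu_t(f)
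\]
in probability, for every such $f$. Write $f=\min(f,k)+f_k$. The $N$ pairs are independent given $\mathcal{F}$, so on the event $\bar\nu^N(f)<\infty$,
\[
\E\big[|\nu_t^N(f)-\bar\nu^N(f)|\,\big|\,\mathcal{F}\big]\leq kN^{-1/2}+2\bar\nu^N(f_k).
\]
The conditional Markov inequality and bounded convergence give, for $\delta>0$,
\[
\limsup_{N\to\infty}\Pr\big(|\nu_t^N(f)-\bar\nu^N(f)|>\delta\big)\leq2\nu_t(f_k)/\delta.
\]
The right-hand side tends to zero as $k\to\infty$.
\end{proof}

\section{Proofs of Section \ref{sec:iterated}}

\begin{proof}[Proof of Theorem \ref{thm:iterated}]
The triangle inequality gives $\Delta(\varphi)\leq\Delta(\varphi_0)+(1+\alpha)\rho(\varphi,\varphi_0)<\infty$. Let $V_1,V_2,\ldots$ be independent copies of $V$, and set $Y_I(\varphi)=F_{V_1}^N\circ\cdots\circ F_{V_I}^N(\varphi)$, with $Y_0(\varphi)=\varphi$. This has the law of the chain after $I$ steps from $\varphi$. Integrating out $V_1,\ldots,V_I$ in turn and using B6,
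\[
\E[\rho(Y_I(\varphi),Y_I(\varphi'))]\leq\alpha^I\rho(\varphi,\varphi'),\qquad
\E[\rho(Y_I(\varphi),Y_{I+1}(\varphi))]\leq\alpha^I\Delta(\varphi).
\]
By the second bound, the sequence $(Y_I(\varphi))_{I\geq0}$ has finite length almost surely. It therefore converges to a limit $Y$, and
\begin{equation}\label{eq:tail}
\E[\rho(Y_I(\varphi),Y)]\leq\alpha^I\Delta(\varphi)/(1-\alpha),\qquad I\geq0.
\end{equation}
By the first bound, any two starting points give the same limit almost surely. Let $\pi$ be its law.

Define $Y_I'$ and $Y'$ in the same way from $V_2,V_3,\ldots$. Then
\[
\E[\rho(Y_{I+1}(\varphi),F_{V_1}^N(Y'))]\leq\alpha\,\E[\rho(Y_I'(\varphi),Y')]\to0,
\]
so $Y=F_{V_1}^N(Y')$ almost surely, and $\pi$ is invariant. If $\pi'$ is also invariant, then for bounded continuous $f$ we have $\pi'(f)=\int\E[f(Y_I(\varphi))]\,\pi'(\mathrm{d}\varphi)\to\pi(f)$. Hence $\pi'=\pi$.

By Markov's inequality, two random elements at expected distance at most $d^2$ have laws at Prohorov distance at most $d$. Thus (\ref{eq:tail}) with $\varphi=\psi^{(0)}$ gives the first bound in (\ref{eq:iterated}). The second bound is (\ref{eq:tail}) with $I=0$. The last claim follows since $\Delta(\varphi^*)\leq N^{-1/2}\E[\mathcal{E}^N]$.
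\end{proof}

\section{Proofs of Section \ref{sec:application}}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The potentials are at most one, so the last coordinate under $\nu_t$ has a density bounded by a multiple of a Gaussian density. It has moments of all orders and no atoms, which gives B1.

The function $-\log G_t$ is convex and grows at most linearly. Hence B2 holds at time $T$. By (\ref{eq:gaussian}), it holds at time $t<T$ with $\eps_0=1/(4\sigma^2)$ provided that the first coordinate $a_{t+1}$ of $\beta_{t+1}$ is non-negative. We check this backwards in time.

If $t=T$ or $a_{t+1}\geq0$, then $f=-h_t(\beta_{t+1})$ is convex with at most quadratic growth. Let $q$ be the monic quadratic that is orthogonal to $1$ and $x$ in $L^2(\nu_t)$, so that $a_t=\nu_t(fq)/\nu_t(q^2)$. Since $\nu_t(q)=0$, the polynomial $q$ has two distinct real roots. Let $\ell$ be the affine function that agrees with $f$ at these roots. Convexity gives $(f-\ell)q\geq0$ everywhere, so $\nu_t(fq)=\nu_t((f-\ell)q)\geq0$ and $a_t\geq0$.
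\end{proof}

\end{document}
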